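# Age of Information for Heterogeneous Multicast Transmission: What Random Deadlines Can Achieve

Claude

*Autonomous unpublished manuscript*

**Abstract**—An access point multicasts status updates to $N$ devices and must decide when to abandon the current update for a fresh one. For identical devices, Li, Zhou, and Chen observed that a tuned fixed deadline gives a lower age of information (AoI) than a tuned shifted exponential deadline. We let the devices differ and compare random deadlines with all termination policies, in two settings.

First, let the service times be independent across devices and updates, with an arbitrary distribution for each device. Every causal policy driven by acknowledgments can then be replaced by i.i.d. random deadlines that use no feedback. At every device simultaneously, and up to an arbitrarily small error, the average peak AoI grows by a factor of at most 2 and the average AoI by a factor of at most 4. Neither factor can be lowered while the other is kept.

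Second, let the channels be arbitrary and fixed in advance, subject to a known minimum service time and to the condition that a later start never gives an earlier completion. Against a clairvoyant schedule, the best competitive ratio for the device-averaged AoI is $\Theta(N)$ for deterministic policies and $\Theta(N^{1/4})$ for randomized policies. The latter order is attained by an explicit adaptive random deadline.

## I. Introduction

Many Internet of Things (IoT) applications require one access point (AP) to keep a group of devices informed about the same process. A roadside unit reports traffic conditions to passing vehicles, and a factory controller reports the state of a production line to mobile robots. The devices rarely have similar links. Keeping an update on the air helps those that have not yet decoded it, but withholds fresher information from the others. The AP therefore needs a rule for terminating each update.

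Freshness is measured by the *age of information* (AoI), the time since the newest update held by a device was generated [2]. The *peak AoI* is the value of the AoI just before a reception. Li, Zhou, and Chen [1] computed the averages of both metrics for a scheme that terminates an update when $K$ of the $N$ devices have acknowledged it or a deadline expires. Their devices have a common shifted exponential service time, and their deadline is either fixed or shifted exponential. After tuning, the fixed deadline was the better one in their numerical results.

This comparison leaves two questions open. Is there any reason to randomize a deadline? How close can a deadline rule come to the best termination policy? We answer both for heterogeneous devices.

### A. Related Works

Termination after the earliest $K$ acknowledgments (ACKs) was introduced in [3] and extended to multihop networks in [4]. Two coding schemes for multicast over erasure channels were compared in [5]. Like [1], these studies evaluate prescribed schemes for identical receivers. The authors in [6] allowed unequal erasure rates and formulated termination as a Markov decision process with per-packet feedback. Its state space grows exponentially in $N$, which led them to propose a suboptimal policy for large networks.

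More is known for a single receiver. A fixed cutoff minimizes the mean completion time of a restarted task [7], and a fixed threshold minimizes the average peak AoI [8]. Optimality equations for the average AoI with preemption were derived in [9]. The average AoI under i.i.d. preemption times was computed in [10].

In unicast scheduling, stationary randomized policies are within constant factors of optimal [11], [12]. We borrow from that literature the idea of matching the action frequencies of a given policy. There, the success probability of a scheduled transmission is the same under both policies. Here, the duration of an update depends on the service times that decide its success, and this dependence must be removed for all devices at once. Our argument is a decoupling inequality in the spirit of [13].

Competitive analysis of the AoI has been developed for unicast scheduling over adversarial channels [14], [15] and for a single link with arbitrary arrivals and packet sizes [16]. For termination in heterogeneous multicast, we know of no earlier constant-factor guarantee against all causal policies, and of no earlier competitive ratio.

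### B. Main Contributions

- For independent service times with arbitrary device-dependent distributions, we convert any causal policy into a feedback-free random deadline. Each device loses a factor of at most 2 in average peak AoI and 4 in average AoI, up to an arbitrarily small error (Theorem 1). This pair of factors cannot be improved. For the average AoI alone, we only locate the best factor between 2 and 4.
- For arbitrary order-preserving channels with a known minimum service time, we determine the order of the optimal competitive ratio (Theorem 2). It is $\Theta(N)$ for deterministic policies, however adaptive, and $\Theta(N^{1/4})$ for randomized policies against channels fixed in advance.
- We show that the ranking observed in [1] does not extend to unequal devices and general deadline distributions. With two classes of shifted exponential devices, every choice of $K$ and of a fixed deadline can be worse than a two-valued random deadline by a factor of $\sqrt N/9$ (Proposition 8).

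Section II gives the model. Sections III and IV treat independent service times and arbitrary channels, respectively. Section V discusses the results, and Section VI concludes. The propositions are proved in the Appendix.

## II. System Model

The AP generates updates at times $0=t_0<t_1<\cdots$, and each update terminates its predecessor. Update $j$ has duration $X_j=t_{j+1}-t_j$ and service time $T_{n,j}\in(0,\infty]$ at device $n$. Device $n$ receives it at time $t_j+T_{n,j}$ if $T_{n,j}$ is finite and at most $X_j$, and then returns an instantaneous ACK. The AoI is $\Delta_n(t)=t-u_n(t)$, where $u_n(t)$ is the generation time of the newest update received by time $t$, or $0$ if there is none.

A *causal policy* chooses $X_j$ as a measurable function of a private random seed, the ACKs of earlier updates, and $(T_{n,j})_n$. For each $x$, the event $\{X_j\ge x\}$ may depend on $(T_{n,j})_n$ only through $(\min\{T_{n,j},x\})_n$. We require the expected number of updates in each bounded interval to be finite. A policy is *deterministic* if it ignores the seed.

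Let $Q_n(H)$ be the number of receptions at device $n$ by time $H$, and define

$$
\Delta_n^H=\frac1H\,\mathbb E\int_0^H\Delta_n(t)\,dt,\qquad
P_n^H=\frac{H+\mathbb E\sum_{j\text{ received by }H}T_{n,j}}{\mathbb E\,Q_n(H)}. \tag{1}
$$

The numerator of $P_n^H$ is the expected sum of all peaks and the terminal age $\Delta_n(H)$. The average AoI $\bar\Delta_n$ and the average peak AoI $\bar P_n$ are the upper limits of (1) as $H\to\infty$. Since the AoI is at least the time since the last reception, the Cauchy–Schwarz and Jensen inequalities give

$$
\Delta_n^H\ge \frac{H}{2\,(\mathbb E\,Q_n(H)+1)}. \tag{2}
$$

We consider two models for the service times.

**Model I (independent service times).** The $T_{n,j}$ are mutually independent and independent of the seed. For each $n$, they are copies of a random variable $T_n$ with an arbitrary distribution on $(0,\infty]$.

**Model II (arbitrary order-preserving channels).** Each device has a nondecreasing completion function $C_n:[0,\infty)\to(0,\infty]$ with $C_n(t)\ge t+c$, and $T_{n,j}=C_n(t_j)-t_j$. The AP knows $N$ and $c>0$. The functions $C_n$ are fixed in advance and unknown to it.

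Model II covers rateless transmission over any fading path of bounded rate, where $C_n(t)$ is the time at which the information accumulated since $t$ reaches the update size. No stationarity or independence is needed.

The system of [1] is an instance of Model I. It is also a random instance of Model II: let $C_n(t)$ be the first point after $t+c$ of a Poisson process attached to device $n$.

## III. Analysis of Average (Peak) AoI with Independent Service Times

This section concerns Model I.

### A. Average (Peak) AoI of a Random Deadline

A *random deadline* $D$ is a positive random variable with finite second moment. The associated policy ignores all ACKs and takes the $X_j$ to be i.i.d. copies of $D$. Put

$$
r(x)=\frac{\mathbb P(D\ge x)}{\mathbb E D},\qquad a(x)=\int_x^\infty r(s)\,ds . \tag{3}
$$

Then $r$ is a nonincreasing probability density. We set $r(\infty)=a(\infty)=0$ and use the convention $\infty\cdot0=0$.

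Suppose that device $n$ has age $b$ when an update is generated. The area under its age curve during that update is $D^2/2+b\min\{D,T_n\}$, and its age at the end is $D+b\mathbf 1\{T_n>D\}$. The stationary mean of $b$ is thus $\mathbb ED/\mathbb P(T_n\le D)$. The renewal-reward theorem yields

$$
\bar\Delta_n(D)=\frac{\mathbb ED^2}{2\,\mathbb ED}+\frac{\mathbb E\min\{D,T_n\}}{\mathbb P(T_n\le D)}
=\int_0^\infty a(x)\,dx+\frac{1-\mathbb E\,a(T_n)}{\mathbb E\,r(T_n)}, \tag{4}
$$

$$
\bar P_n(D)=\frac{1+\mathbb E[T_n\,r(T_n)]}{\mathbb E\,r(T_n)}. \tag{5}
$$

Formula (4) is a rearrangement of [10, Theorem 6].

### B. The Deadline Induced by a Causal Policy

Fix a causal policy $\pi$ and a horizon $H$. Cut the schedule at $H$, so that $\sum_jX_j=H$ and $X_j=0$ when $t_j\ge H$. Define

$$
r(x)=\frac1H\sum_j\mathbb P(X_j\ge x),\qquad x>0. \tag{6}
$$

This is a bounded nonincreasing probability density. The *induced deadline* $D_H$ is given by $\mathbb P(D_H\ge x)=r(x)/r(0+)$. It satisfies (3) with the same $r$, and it is common to all devices.

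We compare $\pi$ with $D_H$ through one number $\theta$ per device.

**Proposition 1.** *Fix a device $n$ with $\mathbb E\,Q_n(H)>0$ under $\pi$, and write $T=T_n$. There are a bounded nonincreasing function $\rho\ge0$ and a number $\theta>0$ such that*

$$
r(x)\ge \mathbb P(T\ge x)\,\rho(x)\ \text{ for all }x>0,\qquad \mathbb E[(\theta-T)_+\,\rho(T)]=1, \tag{7}
$$

*and such that*

$$
P_n^H(\pi)\ge\theta,\qquad \Delta_n^H(\pi)\ge\frac{\theta}{2(1+\theta/H)}+\int_\theta^\infty a(x)\,dx. \tag{8}
$$

*Proof:* See Appendix A.

**Proposition 2.** *For the same device and the same $\theta$,*

$$
\bar P_n(D_H)\le2\theta,\qquad \bar\Delta_n(D_H)\le2\theta+\int_\theta^\infty a(x)\,dx. \tag{9}
$$

*Proof:* See Appendix B.

### C. Comparison with All Causal Policies

**Theorem 1.** *In Model I, for every $N$, all service time distributions, every causal policy $\pi$, and every $\varepsilon>0$, there is a random deadline $D$ such that*

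$$
\bar P_n(D)\le 2\bar P_n(\pi)+\varepsilon,\qquad \bar\Delta_n(D)\le4\bar\Delta_n(\pi)+\varepsilon,\qquad n=1,\dots,N. \tag{10}
$$

*Proof:* Only inequalities with a finite right side need proof. If $\bar P_n(\pi)$ or $\bar\Delta_n(\pi)$ is finite, then $\mathbb E\,Q_n(H)>0$ for all large $H$. Propositions 1 and 2 give

$$
\bar P_n(D_H)\le2P_n^H(\pi),\qquad \bar\Delta_n(D_H)\le4(1+\theta/H)\,\Delta_n^H(\pi).
$$

If $\bar\Delta_n(\pi)$ is finite, then (8) shows that $\theta$ stays bounded as $H\to\infty$, so $\theta/H\to0$. As there are finitely many devices, $D=D_H$ satisfies (10) for large $H$. ∎

**Proposition 3.** *Suppose that Theorem 1 holds with the factors $2$ and $4$ replaced by $\alpha$ and $\beta$. Then $\alpha\ge2$ and $\beta\ge2$, and each of these bounds holds even if the other metric is disregarded. If $\alpha=2$, then $\beta\ge4$.*

*Proof:* See Appendix C.

## IV. Analysis of Average AoI with Arbitrary Channels

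This section concerns Model II with $N\ge2$. Write $\langle z\rangle=N^{-1}\sum_nz_n$ for the average over devices. The cost of a schedule is

$$
J=\Big\langle\int_0^H\Delta_n(t)\,dt\Big\rangle .
$$

Let $J_{\rm opt}$ be the infimum of $J$ over schedules chosen with knowledge of all $C_n$. The *competitive ratio* of a causal policy is the supremum of $\mathbb EJ/J_{\rm opt}$ over all channels and horizons, with the expectation taken over the seed.

### A. AoI in Terms of Reception Gaps

Fix $H$ and replace $C_n(t)$ by $\min\{C_n(t),\max\{t,H\}\}$. The new function is nondecreasing. The replacement changes no reception before $H$, and hence no decision before $H$ and no cost. It ensures that the last update generated before $H$ is received by every device. Put $\tau_n(t)=C_n(t)-t$, which vanishes for $t\ge H$.

For a schedule cut at $H$, let $\Gamma_n$ consist of the generation times of the updates received by device $n$, together with all $t\ge H$. Let $\gamma_n(t)$ be the first point of $\Gamma_n$ at or after $t$. The points of $\Gamma_n$ divide $(0,H]$ into intervals of the form $(g,g']$, which we call *gaps*. Let $\mathcal Y_n$ be the sum of their squared lengths.

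For $0<t<t'<H$, we have $u_n(t')<t$ exactly when $t'<C_n(\gamma_n(t))$. By Fubini's theorem,

$$
\int_0^H\Delta_n(t)\,dt=\int_0^H\big(C_n(\gamma_n(t))-t\big)\,dt.
$$

The integrand on the right is at least $\tau_n(t)$ by monotonicity. It also equals $\gamma_n(t)-t+\tau_n(\gamma_n(t))$. The last term is at most the length of the next gap, and it is zero on the last gap. Therefore

$$
\int_0^H\tau_n\le\int_0^H\Delta_n,\qquad
\frac12\sum_jX_j^2\le\frac12\mathcal Y_n\le\int_0^H\Delta_n\le\frac32\mathcal Y_n. \tag{11}
$$

### B. Limits of Deterministic and Randomized Policies

**Proposition 4.** *Every deterministic causal policy has competitive ratio at least $N$. The policy that waits for all $N$ ACKs has competitive ratio at most $3N$.*

*Proof:* See Appendix D.

**Proposition 5.** *Every causal policy has competitive ratio at least $N^{1/4}/8$.*

*Proof:* See Appendix E.

### C. A Two-Scale Random Deadline

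Let $M=\lceil N^{1/4}\rceil\ge2$. The policy divides time into frames and keeps a *backlog* $B_n$ for each device, initially zero. A frame starting at time $u$ proceeds as follows.

1. Let $d$ be the smallest number satisfying
$$
d\ge c,\qquad \langle(B-Md)_+\rangle\le d, \tag{12}
$$
and put $\ell=Md$.
2. Draw a positive integer $G$ with $\mathbb P(G>k)=M^{-k}$ for $k=0,1,\dots$, and independently draw $U$ uniformly from $(0,1)$. The frame has length $L=G\ell$.
3. If $G=1$, generate updates at $u$ and at the grid points $u+(U+i)d$ for $0\le i<M$. If $G\ge2$, generate one update at $u$ and keep it for the whole frame.
4. Let $F_n=1$ if device $n$ received nothing in the frame, and $F_n=0$ otherwise. Replace $B_n$ by $F_n(B_n+L)$.

The policy needs one feedback bit per device per frame, and it does not use $H$. Rule (12) and Minkowski's inequality give

$$
\langle(B-\ell)_+\rangle\le d,\qquad \langle B^2\rangle^{1/2}\le\ell+\sqrt N\,d\le2M\ell. \tag{13}
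$$

The choice of $M$ balances two effects. A clairvoyant update shorter than $\ell$ is covered by one of our updates with probability of order at least $1/M$. For a longer one we forgo an expected reduction of order $\langle B^2\rangle/M$ in the squared backlog, which can be of order $Nd^2/M$. Such an update costs the clairvoyant schedule at least $(Md)^2/2$. The ratio of these two quantities is of order $M$ when $M^4$ is of order $N$.

For the analysis, fix any reference schedule and denote its cost by $J^*$. Sums over frames run over the frames that start before $H$. There are at most $H/(Mc)+1$ of them, and the last has $F_n=0$ for all $n$. Define

$$
R_n=\sum_{\rm frames}F_n(2B_nL+L^2)=\sum_{\rm frames}(1-F_n)B_n^2, \tag{14}
$$

where $B_n$ is the backlog at the start of the frame. Both sums equal the sum of the squared durations of the maximal runs of frames with $F_n=1$.

**Proposition 6.** *The two-scale policy satisfies $\mathbb E\langle R\rangle\le102MJ^*$.*

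*Proof:* See Appendix F.

**Proposition 7.** *The two-scale policy satisfies $\mathbb EJ\le7000MJ^*$.*

*Proof:* See Appendix G.

### D. The Optimal Competitive Ratio

Since the reference schedule is arbitrary, Propositions 4, 5, and 7 give the following result.

**Theorem 2.** *In Model II with $N\ge2$ devices, the optimal competitive ratio of deterministic causal policies lies between $N$ and $3N$. That of randomized causal policies lies between $N^{1/4}/8$ and $7000\lceil N^{1/4}\rceil$, and the two-scale random deadline meets this upper bound.*

We have not optimized the constant $7000$, so these bounds separate the two classes only for large $N$.

## V. Performance Comparison and Discussions

Theorem 1 has no counterpart for the fixed-deadline scheme of [1], although that scheme uses feedback.

**Proposition 8.** *Consider Model I with $N\ge2$, and let $E$ be exponential with mean one. Let devices $1,\dots,N-1$ have service times distributed as $\delta(1+E)$, and let device $N$ have service times distributed as $1+E$. For small enough $\delta$, termination at the $K$-th ACK or at a fixed deadline $T_{\rm D}$, whichever comes first, gives $\langle\bar\Delta\rangle\ge1/2$ for every $K$ and $T_{\rm D}$. A random deadline with two values gives $\langle\bar\Delta\rangle\le 9/(2\sqrt N)$.*

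*Proof:* See Appendix H.

Theorem 1 also gives an approximate test for a set of AoI requirements. Fix an upper bound $S$ on $\mathbb ED^2/(2\,\mathbb ED)$. By (4) and (5), this bound and the requirements on the $2N$ metrics become $2N+1$ linear constraints on the distribution of $D$. A solution for some $S$ meets the requirements without feedback. Now relax the peak and average requirements by factors strictly greater than 2 and 4, respectively. If there is still no solution for any $S$, then no causal policy meets the original requirements.

Independence across devices cannot be dropped from Theorem 1. Let $(T_1,T_2)$ equal $(\delta,1)$ with probability $p$, and $(\infty,\infty)$ otherwise. A policy can terminate an update after time $\delta$ unless device 1 has acknowledged it, and after time 1 if it has. This gives $\bar P_2\to2$ as $\delta\to0$. Every random deadline has $\bar P_2\ge1/p$, by (5) and $r(1)\le1$.

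Finally, the lower bound in Proposition 5 uses constant links and one i.i.d. block-fading link. It remains valid when the AP knows these statistics. A loss of order $N^{1/4}$ can therefore come solely from not knowing the future of the channel.

## VI. Conclusions

We compared random deadlines with unrestricted termination policies for multicast to heterogeneous devices. With independent service times, a feedback-free random deadline matches any causal policy at every device, within factors 2 and 4 for the average peak AoI and the average AoI. With arbitrary order-preserving channels fixed in advance and a known minimum service time, randomization lowers the optimal competitive ratio from $\Theta(N)$ to $\Theta(N^{1/4})$. The best factor for the average AoI alone in Theorem 1, and the leading constants in Theorem 2, remain open.

## Appendix

### A. Proof of Proposition 1

Let $X_j^\circ$ be the duration, cut at $H$, that update $j$ would have if $T_{n,j}$ were replaced by $\infty$. It is a function of the seed and the other service times, so it is independent of $T_{n,j}$. By causality, for every finite $x\le T_{n,j}$,

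$$
X_j\ge x\iff X_j^\circ\ge x. \tag{15}
$$

Set $\rho(x)=H^{-1}\sum_j\mathbb P(X_j^\circ\ge x)$. This function is nonincreasing, is at most $r(0+)$, and vanishes beyond $H$. By (15),
$$
\mathbb P(X_j\ge x)\ge\mathbb P(T\ge x)\,\mathbb P(X_j^\circ\ge x),
$$
which gives the first part of (7).

Taking $x=T_{n,j}$ in (15) shows that update $j$ is received by time $H$ exactly when $T_{n,j}\le X_j^\circ$. Hence, for every measurable $\psi\ge0$,

$$
\mathbb E\sum_{j\text{ received by }H}\psi(T_{n,j})=H\,\mathbb E[\psi(T)\rho(T)]. \tag{16}
$$

In particular, $\mathbb E\rho(T)>0$. The function $\varphi(x)=\mathbb E[(x-T)_+\rho(T)]$ is continuous, convex, zero at zero, and unbounded. Let $\theta$ be the unique solution of $\varphi(\theta)=1$. This completes (7).

By (1) and (16), $\mathbb E[(P_n^H-T)\rho(T)]=1$. Thus $\varphi(P_n^H)\ge1$, and $P_n^H\ge\theta$.

Let $m(x)$ be the expected fraction of $[0,H]$ on which $\Delta_n(t)>x$, so that $\Delta_n^H=\int_0^\infty m(x)\,dx$. Before the first reception, the age is at most $x$ for a time at most $x$. While the device holds update $j$, the age is at most $x$ for a time at most $(x-T_{n,j})_+$. By (16) and convexity,

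$$
m(x)\ge1-x/H-\varphi(x)\ge1-x/H-x/\theta,\qquad 0\le x\le\theta .
$$

Also, $\Delta_n(t)\ge t-t_j$ on $[t_j,t_{j+1})$, so
$$
m(x)\ge H^{-1}\,\mathbb E\sum_j(X_j-x)_+=a(x).
$$
Integrating the positive part of the first bound over $[0,\theta]$ and the second bound over $(\theta,\infty)$ proves (8). ∎

### B. Proof of Proposition 2

Let $q$ be the quantile function of $T$, so that $\mathbb P(T\ge q(v))\ge1-v$ for $0<v<1$. Define

$$
y(t)=(\theta-t)_+\,r(t),\qquad g(v)=(\theta-q(v))_+\,\rho(q(v)).
$$

By (7), $g$ is a nonincreasing probability density on $(0,1)$, and

$$
y(q(v))\ge(1-v)\,g(v). \tag{17}
$$

*Average peak AoI.* Put $p=\mathbb P(T<\theta)$. The density $g$ is nonincreasing and vanishes beyond $p$, so its mean is at most $p/2$. By (17), $\mathbb E\,y(T)\ge1-p/2$.

For $t<\theta$, we have $(2\theta-t)r(t)\ge2y(t)$. For $t\ge\theta$, we have $(2\theta-t)r(t)\ge-tr(t)\ge-1$, because $r$ is a nonincreasing density. Therefore

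$$
\mathbb E[(2\theta-T)r(T)]\ge(2-p)-(1-p)=1 .
$$

By (5), this is the first inequality of (9).

*Average AoI.* We first show that

$$
\mathbb E\big[y(T)+\min\{y(T),1\}\big]\ge1. \tag{18}
$$

By (17), it suffices to prove

$$
\int_0^1\min\{(1-v)g(v),1\}\,dv\ge\int_0^1v\,g(v)\,dv .
$$

The left side is concave in $g$ and the right side is linear. Every nonincreasing density on $(0,1)$ is a mixture of uniform densities on intervals $(0,b)$ with $b\le1$, so it suffices to check those. For such a density, the left side is at least $\int_0^b(1-v)\,dv\ge b/2$, and the right side equals $b/2$. This proves (18).

Now put $\kappa=2\theta-\int_0^\theta a(x)\,dx>0$. For $t<\theta$, we have $\int_0^\theta a\le t+(\theta-t)a(t)$, and hence $\kappa\ge(\theta-t)(2-a(t))$. It follows that

$$
\kappa r(t)+a(t)\ge y(t)+\big[(1-a(t))\,y(t)+a(t)\big]\ge y(t)+\min\{y(t),1\},
$$

since the bracket is a convex combination of $y(t)$ and $1$. The resulting inequality also holds for $t\ge\theta$, where $y(t)=0$.

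Taking expectations and using (18) gives $\kappa\,\mathbb E\,r(T)\ge1-\mathbb E\,a(T)$. By (4),
$$
\bar\Delta_n(D_H)\le\int_0^\infty a+\kappa=2\theta+\int_\theta^\infty a. \qquad ∎
$$

### C. Proof of Proposition 3

*First instance.* Take devices $0,1,\dots,m$, with $T_i$ uniform on $(\delta^{i+1},\delta^i]$. The policy $\pi$ works in periods of length $L>1$. It keeps the first update of each period until device 0 acknowledges it. It then splits the rest of the period into $m$ equal parts. In part $i$, it generates an update at the start and at every ACK from device $i$.

Device 0 receives the first update of every period within one time unit, so $\bar\Delta_0(\pi)\le L/2+1$.

Put $w=1-1/(2L)$. As $\delta\to0$, each part occupies a fraction of time tending to $w/m$. By Wald's identity, a part $i$ of length $s$ yields at least $s/\mathbb ET_i-1$ expected receptions at device $i$. Since $\mathbb ET_i=\delta^i(1+\delta)/2$ and $T_i\le\delta^i$,

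$$
\limsup_{\delta\to0}\ \bar P_i(\pi)/\delta^i\le\frac m{2w}+1,\qquad 1\le i\le m .
$$

For any random deadline $D$, put $z=\int_0^\delta r\le1$. The supports of the $T_i$ are disjoint, so (5) and (4) give

$$
z\ge\sum_{i=1}^m(1-\delta)\delta^i\,\mathbb E\,r(T_i)\ge\sum_{i=1}^m\frac{(1-\delta)\delta^i}{\bar P_i(D)},\qquad
\bar\Delta_0(D)\ge\frac{(1-\delta)z}{1-z}.
$$

Apply the assumed peak guarantee, and let $\varepsilon\to0$, then $\delta\to0$, then $m\to\infty$. The lower limit of $z$ is at least $2w/\alpha$. Hence $\alpha\ge2w$. If $\alpha=2$, we also obtain
$$
\beta(L/2+1)\ge \frac{w}{1-w}=2L-1.
$$
Letting $L\to\infty$ gives $\alpha\ge2$, and $\beta\ge4$ when $\alpha=2$.

*Second instance.* Let $T_0$ have density $2t$ on $(0,1)$, and let $T_1=\delta$. In each period of length $L$, the policy waits for device 0 and then generates an update every $\delta$ until the period ends. Then $\bar\Delta_0(\pi)\le L/2+1$, and $\bar\Delta_1(\pi)\to\mathbb ET_0^2/(2L)=1/(4L)$ as $\delta\to0$.

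For a random deadline, put $S=\int_0^\infty a=\int_0^\infty t\,r(t)\,dt$. Both $\mathbb E\,r(T_0)$ and $\mathbb E\,a(T_0)$ are at most $2S$. By (4), $\bar\Delta_1(D)\ge S$ and $\bar\Delta_0(D)+1\ge1/(2S)$. Thus

$$
\frac{\beta}{4L}\Big(\beta\big(\tfrac L2+1\big)+1\Big)\ge\frac12 .
$$

Letting $L\to\infty$ gives $\beta\ge2$. ∎

### D. Proof of Proposition 4

*Upper bound.* When the AP waits for all ACKs, every gap is a single update, so $J\le\frac32\sum_jX_j^2$ by (11). For each $j$, some device has $C_n(t_j)=t_{j+1}$. For that device, $\tau_n(t)\ge t_{j+1}-t$ on $[t_j,t_{j+1}]$. Hence
$$
\frac12\sum_jX_j^2\le\sum_n\int_0^H\tau_n\le NJ_{\rm opt},
$$
and $J\le3NJ_{\rm opt}$.

*Lower bound.* Let $C_n(t)=t+c$ for $n<N$. Run the deterministic policy with device $N$ silent, and let $0=t_0<\dots<t_k=H$ be its schedule cut at $H$. Define $C_N(t)=t_{j+1}+c$ on $[t_j,t_{j+1})$, and $C_N(t)=t+c$ for $t\ge H$.

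This channel is admissible. On it, device $N$ is indeed silent before $H$, so the policy produces the same schedule. With $\sigma=\sum_jX_j^2\le H^2$,

$$
2NJ\ge(N-1)\sigma+H^2 .
$$

Consider the schedule in which an update generated at $s$ lasts $2c$ if $C_N(s)\le s+2c$, and lasts $c$ otherwise. Devices $n<N$ always have age at most $3c$.

For $j\ge1$, consider the update of this schedule whose interval $(s,s']$ contains $t_j$. If it lasted $c$, then $s<t_j\le s+c$ would give $C_N(s)\le s+2c$, a contradiction. So it lasts $2c$ and is received by device $N$. By time $t_j+2c$, device $N$ thus holds an update generated no earlier than $t_j-2c$.

It follows that $\Delta_N(t+2c)\le t-t_j+4c$ for $t\in[t_j,t_{j+1})$, which also holds for $j=0$. Hence $\int_0^H\Delta_N\le\sigma/2+4cH$, and

$$
2NJ_{\rm opt}\le\sigma+8cNH .
$$

For $0<\eta<1$ and $H\ge8cN^2/\eta$,

$$
(N-1)\sigma+H^2\ge(N-\eta)\sigma+\eta H^2\ge(N-\eta)(\sigma+8cNH).
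$$

The competitive ratio is therefore at least $N-\eta$ for every such $\eta$. ∎

### E. Proof of Proposition 5

Following Yao [17], we average over a random channel. Put $p=N^{-1/2}$, and choose the time unit so that $1/c$ is an integer and $c\le p/3$. Let $C_n(t)=t+c$ for $n<N$.

Declare each block $[i,i+1]$ *open* independently with probability $p$. Let $C_N(t)$ be the end of the first open block that starts at or after $t$. Take $H$ to be an integer.

A clairvoyant schedule can use one update for each open block, and updates of length $c$ elsewhere. By (11), each device $n<N$ then has expected cost at most $\frac32(p+c)H\le2pH$. The expected age of device $N$ never exceeds $1+1/p$. Thus

$$
\mathbb EJ_{\rm opt}\le\Big(2p+\frac{1+1/p}{N}\Big)H\le4N^{-1/2}H .
$$

For a causal policy, call block $i$ *held* if no update is generated in $(i,i+1)$. This event is determined by the seed and the ACKs strictly before $i+1$. Those depend only on the seed and the earlier blocks, so the event is independent of whether block $i$ is open.

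Let $zH$ be the expected number of held blocks in $[0,H]$. Each held block adds at least $1/2$ to the cost of every device. Device $N$ can receive only at the end of a block that is both held and open, so $\mathbb E\,Q_N(H)\le pzH$. By (2),

$$
\frac{\mathbb EJ}{H}\ge\max\Big\{\frac z2,\ \frac1{2N(pz+1/H)}\Big\}\ge\frac{1}{2(N^{1/4}+N/H)},
$$

where the last step considers $z\ge N^{-1/4}$ and $z<N^{-1/4}$ separately. The competitive ratio is at least $\mathbb EJ/\mathbb EJ_{\rm opt}$. Letting $H\to\infty$ gives $N^{1/4}/8$. ∎

### F. Proof of Proposition 6

In this proof, $\Gamma_n$, $\gamma_n$, and the gaps refer to the reference schedule. For a frame $[u,u+L]$, let $\xi$ be the length of the longest reference update that starts in $[u,u+L)$, or zero if there is none. By (11),

$$
\Big\langle\int_0^\infty\tau_n\Big\rangle\le J^*,\qquad\langle\mathcal Y\rangle\le2J^*,\qquad\sum_{\rm frames}\xi^2\le2J^*. \tag{19}
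$$

We write $\mathbb E_u$ for expectation conditional on the history at the start of the frame. Only $G$ and $U$ are then random.

**Step 1: missed updates.** If $G=1$, let $f_n$ be the total length of the updates that start at grid points and are missed by device $n$. If $G\ge2$, put $f_n=0$. A missed update starting at $t$ is shorter than $\tau_n(t)$, so

$$
\mathbb E_u[f_n\mid G=1]\le\mathbb E_u\sum_{i=0}^{M-1}\tau_n\big(u+(U+i)d\big)=\frac1d\int_u^{u+\ell}\tau_n .
$$

If $G=1$ and $F_n=1$, then $f_n\ge\ell-d\ge\ell/2$, so $L^2\le2\ell f_n$. If $G\ge2$ and $F_n=1$, then $\tau_n(t)\ge u+L-t$ throughout the frame, so $L^2\le2\int_u^{u+L}\tau_n$. Summing over frames and using (19),

$$
\mathbb E\sum_{\rm frames}\ell\langle f\rangle\le MJ^*,\qquad\mathbb E\sum_{\rm frames}L^2\langle F\rangle\le2MJ^*. \tag{20}
$$

**Step 2: a potential function.** Fix a device and drop its index. Primes denote values at the end of the frame. Define

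$$
V=\gamma(u)-u,\qquad\Phi=(B+2V)^2,\qquad h=F(2BL+L^2).
$$

Let $x$ be the length of the reference update that starts at $\gamma(u)$, with $x=0$ if $\gamma(u)=H$. Since $C$ is nondecreasing, the device receives any update of our policy whose closed interval contains $[\gamma(u),\gamma(u)+x]$. Put

$$
I=\mathbf 1\{V<L\},\qquad\chi=\mathbf 1\{V<\ell,\ V+x\le\ell\}.
$$

The values $B,V,x,\chi$ are fixed at the start of the frame. Moreover, $\chi=1$ implies $I=1$, and $I=1$ implies $x\le\xi$.

Let $Y$ be the length of the gap containing $u+L$, or zero if $u+L>H$. Then $V'\le Y$. If $I=1$ and $u+L\le H$, the left endpoint of this gap lies in $[u,u+L)$. Distinct such frames therefore have distinct gaps, and

$$
\sum_{\rm frames}IY^2\le\mathcal Y. \tag{21}
$$

We now bound $h+\Phi'-\Phi$ for each outcome.

- If $I=0$, then $V'=V-L$. For $F=0$, we have $h=0$ and $\Phi'\le\Phi$. For $F=1$, we have $\Phi-\Phi'=L(2B+4V-L)\ge h$. In both cases, $h+\Phi'-\Phi\le0$.
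- If $I=1$ and $F=0$, then $h+\Phi'-\Phi\le4Y^2-B^2$.
- If $I=F=1$, then $\Phi'=(B+L+2V')^2$, and expanding gives
$$
h+\Phi'-\Phi\le4B(L-V+V')+3L^2+8Y^2 .
$$

In the last outcome, we claim that $L-V+V'\le Y+\ell\chi$. If $L-V<x$, the frame ends inside the reference update that starts at $\gamma(u)$. The gap containing $u+L$ then starts at $\gamma(u)$, so $L-V+V'=Y$. If $L-V\ge x$, that reference update lies within the frame. Then $F=1$ forces $G=1$, so $\chi=1$ and $L-V\le\ell$. This proves the claim.

Using $4BY\le B^2/(2M)+8MY^2$, we obtain in all outcomes

$$
h+\Phi'-\Phi\le Z+(8M+8)IY^2+3FL^2, \tag{22}
$$

where

$$
Z=IB^2\Big(\frac1{2M}-(1-F)\Big)+4B\ell F\chi . \tag{23}
$$

**Step 3: the conditional mean of $Z$.** We show that

$$
\mathbb E_uZ\le\mathbb E_u\Big[16FL^2+\mathbf 1\{\xi>\ell\}\frac{B^2}{2M}+\mathbf 1\{\xi>d/2\}\,4\ell(B-\ell)_+\Big]. \tag{24}
$$

There are three cases, each determined at the start of the frame.

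*Case 1: $x>\ell$.* Here $\chi=0$, and $I=1$ implies $\xi>\ell$. So $Z\le\mathbf 1\{\xi>\ell\}B^2/(2M)$.

*Case 2: $\chi=1$ and $x\le d/2$.* Here $I=1$. The device can miss the whole frame only if $G=1$ and a grid point falls in $(\gamma(u),\gamma(u)+x)$. This has probability at most $x/d\le1/2$. Since $M\ge2$, the first term of (23) has mean at most $-B^2/4$. The second term is at most $B^2/4+16F\ell^2$. Thus (24) holds.

*Case 3: $x\le\ell$, and either $\chi=0$ or $x>d/2$.* Put $k=\lfloor V/\ell\rfloor$, so that $I=\mathbf 1\{G>k\}$. If $G>k+1$, the frame is a single update of length at least $(k+2)\ell\ge V+x$, so $F=0$. Hence

$$
\mathbb E_u[I(1-F)]\ge M^{-k-1}=\mathbb E_u[I]/M,
$$

and the first term of (23) has nonpositive mean. The second term vanishes if $\chi=0$. If $\chi=1$, then $\xi\ge x>d/2$, and $4B\ell F\le4F\ell^2+4\ell(B-\ell)_+$. Again (24) holds.

**Step 4: summation.** The variable $\xi$ is common to all devices. By (13),

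$$
\mathbf 1\{\xi>\ell\}\frac{\langle B^2\rangle}{2M}\le2M\xi^2,\qquad
\mathbf 1\{\xi>d/2\}\,4\ell\,\langle(B-\ell)_+\rangle\le16M\xi^2 .
$$

The initial potential is $4\gamma(0)^2\le4\mathcal Y$, and the final potential is nonnegative. Sum (22) over frames, average over devices, and take expectations. By (14), (19), (20), (21), and (24),

$$
\mathbb E\langle R\rangle\le\big[8+2(8M+8)+19\cdot2M+18M\cdot2\big]J^*=(90M+24)J^*\le102MJ^*. \qquad ∎
$$

### G. Proof of Proposition 7

If $H<c$, every schedule has cost $H^2/2$, so assume $H\ge c$. The age is at least $\min\{t,c\}$ for $t<H$, which gives $J^*\ge cH/2\ge c^2/2$.

We first bound $\Lambda=\sum_{\rm frames}\ell d$. The frames with $d=c$ contribute at most $c(H+Mc)\le3MJ^*$. If $d>c$, minimality in (12) gives $d=\langle(B-\ell)_+\rangle$. For each device,

$$
\ell(B_n-\ell)_+\le\tfrac12F_n(2B_nL+L^2)+\tfrac14(1-F_n)B_n^2 .
$$

By (14), the frames with $d>c$ contribute at most $\frac34\langle R\rangle$. Proposition 6 now gives

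$$
\mathbb E\Lambda\le80MJ^*. \tag{25}
$$

Next consider the durations $X_j$ of our updates. In a frame with $G=1$, their squares sum to at most $\ell d$. For the other frames, the memorylessness of $G$ gives

$$
\mathbb E_u\big[L^2\mathbf 1\{G\ge2\}\big]=\frac{\ell^2}{M}\,\mathbb E(G+1)^2\le11\,\ell d,
$$

because $\mathbb E(G+1)^2$ is largest at $M=2$, where it equals 11. Thus $\mathbb E\sum_jX_j^2\le12\,\mathbb E\Lambda$.

Finally, each gap of device $n$ under our policy consists of at most four pieces:

1. one received update;
2. missed updates later in the same frame;
3. a maximal run of frames with $F_n=1$;
4. missed updates at the start of the next frame with $F_n=0$.

Pieces 2 and 4 occur only in frames with $G=1$. In such a frame, the total missed time is at most $\min\{\ell,d+f_n\}$, so the squares of these pieces sum to at most $\ell(d+f_n)$. By (11) and the Cauchy–Schwarz inequality,

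$$
J\le6\Big(\sum_jX_j^2+\Lambda+\sum_{\rm frames}\ell\langle f\rangle+\langle R\rangle\Big).
$$

Using (20), (25), and Proposition 6,
$$
\mathbb EJ\le6\,(13\cdot80+1+102)\,MJ^*\le7000MJ^*. \qquad ∎
$$

### H. Proof of Proposition 8

If $T_{\rm D}\le1$, device $N$ receives nothing almost surely, and its average AoI is infinite. Let $T_{\rm D}>1$. If $K=N$, every update lasts at least one time unit, so every device has average AoI at least $1/2$.

If $K<N$, device $N$ can receive an update only when some other device has service time at least 1. This has probability at most $Ne^{1-1/\delta}$. Every update lasts at least $\delta$, so the reception rate of device $N$ is at most $Ne^{1-1/\delta}/\delta$. By (2), $\bar\Delta_N\to\infty$ as $\delta\to0$, uniformly in $K<N$ and $T_{\rm D}$. This proves the first claim.

Now let $D\in\{2\delta,2\}$, with probabilities chosen so that updates of length 2 occupy a fraction $z=N^{-1/2}$ of the time. The first term of (4) is at most $z+\delta$. The second term is at most $2\delta/(1-e^{-1})$ for $n<N$, and at most $2/(z(1-e^{-1}))$ for $n=N$. Hence

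$$
\langle\bar\Delta\rangle\le\Big(1+\frac2{1-e^{-1}}\Big)\big(N^{-1/2}+\delta\big),
$$

which is below $9/(2\sqrt N)$ for small $\delta$. ∎
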